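\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rb}{\bar\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title{How Little a Reactive Engine Can Cache: Inverse-Ackermann Bounds and a Trichotomy of Mutation Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reactive graph engine pays for each mutation only the cost of its downstream cone. Khemais's
accounting of sweeps and mutation sequences rests on this fact, and it assumes that every node's
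value is cached. We determine how far the cache can be reduced. Consider a layered network and a
schedule of mutations on which the fully cached engine has speedup at most $\rb$, and ask how many
layer states must be kept, in the worst case, to stay within a fixed factor $c>1$ of the cone cost.
First, for deepest-first schedules the answer is $(1+o(1))\,\alpha(\rb)$, where $\alpha$ is the
inverse Ackermann function. With a fixed number $M\ge2$ of states, the optimal overhead is
$\Theta(\alpha_{M+1}(\rb))$, which is $\Theta(\log^*\rb)$ for two states. Second, for schedules
that may cycle freely among $g$ ranges of depth but only boundedly often among $g+1$, the answer is
\[
(1+o(1))\,\frac{\alpha(\rb)^g}{g!}.
\]
Third, for a uniformly random order it is $\Theta(\log\rb)$. Consequently, for every class of
mutation orders closed under taking subsequences, the memory needed is bounded, lies between
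$\alpha(\rb)-O(1)$ and a polynomial in $\alpha(\rb)$, or is logarithmic. The lower bounds hold for
engines that know the whole schedule in advance. The upper bounds are attained by deterministic
online engines. Both apply to restored patches and to persistent mutations.
\end{abstract}

\section{Introduction}

An activation-patching sweep or a growth schedule changes a network at one site after another and
reads the output after each change. Khemais \cite{cost} computes what such workloads cost on a
reactive engine, which re-evaluates only the downstream cone of each site. That study gives the
speedup $\rho$ over repeated full passes. It also shows that, for persistent grafts, the
shallowest-first order is cheapest, the deepest-first order is dearest, and a random order lies
halfway between.

These formulas require the value at each site to be in memory when the site is mutated, and the
engine ensures this by storing every value. An engine that stores fewer must restart from a
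checkpoint upstream of the site and replay the layers in between. Each pass also lets it choose
new checkpoints. How many does it need to keep a constant fraction of the speedup?

Fixed checkpoints at geometrically spaced distances from the output show that $O(\log\rho)$
suffice. We show that the true answer depends on the order of the mutations, and that it ranks the
three orders of \cite{cost} differently from recomputation cost (Table~\ref{tab:summary}).

\begin{table}[htbp]
\centering
\caption{Overcount for $K$ grafts of size $h$ \cite[Corollary~2]{cost}, and the worst-case number
of cached states needed for constant overhead when the speedup is at most $\rb$.}
\label{tab:summary}
\begin{tabular}{l c c}
\toprule
Order & Overcount & Cached states (this paper) \\
\midrule
Shallowest-first & $0$ & $O(1)$ \\
Deepest-first & $h\binom K2$ & $(1+o(1))\,\alpha(\rb)$ \\
$(g,s)$-thin, $s\ge 4g-2$ (Definition~\ref{def:thin}) & varies & $(1+o(1))\,\alpha(\rb)^g/g!$ \\
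Uniformly random & $h\binom K2/2$ on average & $\Theta(\log\rb)$ \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A lower bound from nested sweeps.} We construct thin schedules on which every engine
with constant overhead must cache $\binom{\alpha(\rb)+g-6}{g}$ states (Theorem~\ref{thm:lower}).
\item \textbf{A matching online engine.} A recency rule on a tree of depth ranges serves every thin
schedule with overhead arbitrarily close to $1$, using
$\binom{\alpha(\rb)+g}{g}+O(\log\alpha(\rb))$ states (Theorem~\ref{thm:upper}). The two bounds have
the same leading constant (Corollary~\ref{cor:tight}).
\item \textbf{The deepest-first trade-off.} For each fixed $M\ge2$, the optimal overhead with $M$
states is $\Theta(\alpha_{M+1}(\rb))$ (Theorem~\ref{thm:deepest}). Each extra state is worth exactly
one level of the inverse Ackermann hierarchy.
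\item \textbf{Random orders and a trichotomy.} On random orders, fixed geometric checkpoints are
optimal up to constants (Theorem~\ref{thm:random}). Forbidding any one order pattern lowers the
requirement from logarithmic to polynomial in $\alpha(\rb)$ (Corollary~\ref{cor:trichotomy}).
\end{enumerate}

\section{Related Work}

\paragraph{Reactive engines.} We use the layered cost model of \cite[Definition~4]{cost}. A sequel
\cite{ceiling} shows that a sweep over every node has limiting speedup $2$ when no layer dominates,
and restores patches by copying from a stored baseline. Both accountings use a full cache. The
deepest-first order is of particular interest because automated circuit discovery visits sites
from the output backwards \cite{conmy}.

\paragraph{Checkpointing.} Visiting the states of a chain in reverse with few checkpoints is the
reversal problem of automatic differentiation. There, logarithmic memory gives logarithmic
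overhead, and fixed memory gives polynomial overhead \cite{griewank,revolve}. The closest model to
ours is that of Bern, Greene, Raghunathan and Sudan \cite{bern}, in which checkpoints are servers
that move in one direction along a line and can be copied. Shirokikh and Nikolenko \cite{prefix}
optimize checkpoint positions for prefix caching in recurrent language models. These works measure
the replay from a checkpoint to the requested point. Here each request also pays for its suffix,
and the benchmark is the fully cached engine. Replay then matters relative to the size of the
cones, which leads to different growth rates.

\paragraph{Pattern avoidance and inverse-Ackermann bounds.} Berendsohn, Kozma and Opler \cite{bko}
show that pattern-avoiding inputs make several optimization problems cheaper, including $k$-server
on the line. We follow their choice of input classes. Their server bounds concern total movement
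and are powers of the number of requests. Our grids are an interval version of the formations of
Davenport--Schinzel theory, where $\alpha(n)^t/t!$ occurs in the exponent of extremal bounds
\cite{nivasch}. Ackermann-type decompositions of an interval are classical \cite{yao,alon}, as is
least-recently-used eviction \cite{sleator}. The alternative ``either a server stays here or it
must be brought back'' is familiar from recursive lower bounds for server problems. We use all
three ideas. To our knowledge the memory bounds below are new.

\section{Preliminaries}

\begin{definition}[Chain and schedule]
A \emph{chain} has states $u_0,\dots,u_L$, where $u_0$ is the input. Layer $j$ computes $u_j$ from
$u_{j-1}$ at cost $w_j>0$, and $\sum_j w_j=1$. The \emph{height} of $u_i$ is its cone weight
$\sum_{j>i}w_j$, and we identify states with their heights. A layer \emph{covers} the interval of
heights between its two ends.

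A \emph{schedule} is a sequence $x_1,\dots,x_K$ of distinct states of positive height, called
\emph{requests}. Request $x_t$ mutates the layer that reads $x_t$. The \emph{cone cost} and
\emph{speedup} of the schedule are
\[
C=1+\sum_{t=1}^K x_t,\qquad \rho=\frac{K+1}{C}.
\]
\end{definition}

Both quantities include the initial evaluation of the network. Note that $1\le\rho\le K+1$ and
$\rho\le1/\min_t x_t$. Deep sites have small height, so a deepest-first schedule is an
\emph{increasing} sequence.

\begin{definition}[Engine with $M$ slots]
In round $0$ the engine evaluates the whole chain. In round $t\ge1$ it must evaluate every layer
downstream of $x_t$, and it may evaluate others. A layer can be evaluated only when the state it
reads is \emph{available}: that state is the input, was retained after the previous round, or was
computed earlier in this round. After each round the engine retains at most $M$ available states
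besides the input. Its \emph{overhead} is the total cost of its evaluations divided by $C$.
\end{definition}

Our lower bounds use only these rules. They allow unlimited scratch space within a round and full
knowledge of the schedule, and they do not depend on whether mutations are restored.

Our upper bounds use engines of a simple form. The \emph{anchor} at $y\in(0,1]$ is the highest
state of height at most $y$. In round $t\ge1$ the engine makes one pass to the output from a
retained anchor at some $y\ge x_t$, at cost at most $y$. It creates new anchors only at points of
$[x_t,y]$, and the current mutation does not affect these. If the mutation is persistent, the pass
refreshes the retained states below $x_t$. If it is restored, the pass leaves them alone. Either
way all retained states remain valid, and one working buffer suffices.

\begin{definition}[Thin schedules]
\label{def:thin}
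An \emph{$(r,s)$-grid} consists of $r$ disjoint intervals of heights, called \emph{bands}, and $s$
disjoint intervals of rounds, called \emph{windows}, such that every window contains a request in
every band. A schedule is \emph{$(g,s)$-thin} if it has no $(g+1,s)$-grid.
\end{definition}

A monotone schedule is $(1,2)$-thin. An interleaving of $g$ monotone schedules is $(g,g^2+1)$-thin:
each of them changes band at most $g$ times, and a window meeting $g+1$ bands contains such a
change. A schedule \emph{avoids} a permutation $\sigma$ if none of its subsequences is ordered like
$\sigma$. An $(r,r)$-grid contains every permutation of length $r$, so a schedule that avoids one
is $(r-1,r)$-thin.

We use the Ackermann hierarchy in the form given in \cite{nivasch}. Write $f^{(n)}$ for the
$n$-fold iterate of $f$, and put
\[
A_1(n)=2n,\qquad A_{k+1}(n)=A_k^{(n)}(1),
\]
\[
\alpha_k(x)=\min\{n:A_k(n)\ge x\},\qquad \alpha(x)=\min\{k:A_k(3)\ge x\}.
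\]
Thus $A_2(n)=2^n$ and $\alpha_3=\log^*$. The value $A_k(n)$ is strictly increasing in $n$ and
nondecreasing in $k$, and $A_k(3)\to\infty$. Since $n\le A_k^{(n)}(1)$ and $A_k(2)=4$, we have
\begin{equation}
\label{eq:ack}
A_k^{(i)}(n)\le A_{k+1}(i+n),\qquad A_{k+2}(3)=A_k\big(A_{k+1}(3)\big).
\end{equation}

\begin{lemma}[Replay]
\label{lem:replay}
Let $\tau<t$ and $x_t<H\le1$. If no state in $[x_t,H)$ is retained after round $\tau$, then the
layers evaluated in rounds $\tau+1,\dots,t$ cover $[0,H]$. In particular, these rounds cost at
least $H$.
\end{lemma}

\begin{proof}
Let $y$ be the lowest state of height at least $x_t$ that is the input or is retained after round
$\tau$. Then $y\ge H$. If a state in $[x_t,y)$ is available in one of the rounds $\tau+1,\dots,t$,
it was computed in one of them, so its predecessor was also available in one of them. The state
$x_t$ is available in round $t$. By induction, every layer between $y$ and $x_t$ is evaluated in
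these rounds. The layers below $x_t$ are evaluated in round $t$.
\end{proof}

\section{The Lower Bound: Nested Sweeps}
\label{sec:lower}

We build schedules from pieces whose memory requirements add. For this to work, a piece must stay
hard when other requests are inserted into it and the cache is inspected only occasionally.

\begin{definition}[Forcing]
A sequence $X$ of $n$ distinct heights in $(0,1)$ \emph{forces $p$} if the following holds for
every engine, on every schedule that contains $X$ as a subsequence. Let $X$ occur at rounds
$t_1<\dots<t_n$. Take any \emph{ceiling} $H$ with $\max X<H\le1$, and any \emph{inspection times}
$\tau_i$ with
\[
0\le\tau_1<t_1\le\tau_2<t_2\le\dots\le\tau_n<t_n.
\]
If fewer than $p$ states in $[\min X,H)$ are retained after each round $\tau_i$, then rounds
$\tau_1+1,\dots,t_n$ cost at least $H$.
\end{definition}

By Lemma~\ref{lem:replay}, a single request forces $1$.

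\begin{lemma}[Additivity]
\label{lem:add}
Let $P=(z_1,\dots,z_n)$ force $p$, let $\eta=\min P$, and let $b\ge1/\eta$ be an integer. Let
$Q_{i,j}$, for $1\le i\le n$ and $1\le j\le b$, be disjoint sequences of heights below $\eta$, each
forcing $q$. Then
\[
X=Q_{1,1}\cdots Q_{1,b}\;z_1\;\;Q_{2,1}\cdots Q_{2,b}\;z_2\;\cdots\;Q_{n,1}\cdots Q_{n,b}\;z_n
\]
forces $p+q$.
\end{lemma}

\begin{proof}
Fix a ceiling $H$ and inspection times for $X$, each showing fewer than $p+q$ retained states in
$[\min X,H)$. Let $T_i$ be the set of inspection times attached to the requests of
$Q_{i,1}\cdots Q_{i,b}$.

Suppose that for some $i$, every time in $T_i$ shows fewer than $q$ states in $[\min X,\eta)$.
Apply the forcing property of each $Q_{i,j}$ with ceiling $\eta$. This gives $b$ disjoint ranges of
rounds, each costing at least $\eta$. Their total is at least $1\ge H$.

Otherwise each $T_i$ contains a time showing at least $q$ states in $[\min X,\eta)$, and hence
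fewer than $p$ in $[\eta,H)$. These $n$ times are valid inspection times for $P$. The forcing
property of $P$ with ceiling $H$ gives cost at least $H$.
\end{proof}

\begin{definition}[Nested sweeps]
\label{def:nested}
For integers $g,k\ge0$ and $a\ge1$, we define an integer $F_{g,k}(a)>a$ and an ordering
$X_{g,k}(a)$ of the heights $\{2^{-d}:a\le d<F_{g,k}(a)\}$. Given these, the \emph{stack} of $R$
copies is the concatenation
\[
X^R_{g,k}(a)=X_{g,k}(a_{R-1})\cdots X_{g,k}(a_1)\,X_{g,k}(a_0),\qquad a_i=F_{g,k}^{(i)}(a).
\]
Each copy lies entirely above the copies before it.

If $g=0$ or $k=0$, then $X_{g,k}(a)$ is the single request $2^{-a}$, and $F_{g,k}(a)=a+1$.
Otherwise let $f=F_{g-1,k}(a)$. The \emph{spine} $P=X_{g-1,k}(a)$ has $n=f-a$ requests. Take the
stack $X^{n2^f}_{g,k-1}(f)$ and, for $1\le i\le n$, insert the $i$-th request of $P$ after its first
$i2^f$ copies. The result is $X_{g,k}(a)$, and
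\[
F_{g,k}(a)=F_{g,k-1}^{(n2^f)}(f).
\]
\end{definition}

\begin{lemma}[Properties of nested sweeps]
\label{lem:nested}
\leavevmode
\begin{enumerate}
\item[(i)] $X_{g,k}(a)$ forces $\binom{k+g}{g}$.
\item[(ii)] If $a\ge3g+2$, then $F_{g,k}(a)\le A_{k+2}^{(3g+1)}(a)$.
\item[(iii)] If $g\ge1$, every stack $X^R_{g,k}(a)$ is $(g,4g-2)$-thin. If $g=1$, it is increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Forcing.} Part (i) follows by induction from Lemma~\ref{lem:add} and Pascal's rule
$\binom{k+g-1}{g-1}+\binom{k+g-1}{g}=\binom{k+g}{g}$.

\emph{Growth.} Part (ii) is clear when $g=0$ or $k=0$. Otherwise $f\ge3g+2\ge5$, so $n2^f\le4^f$
and $(3g+1)4^f+f\le f4^f\le2^{2^f}$. By induction and \eqref{eq:ack},
\[
F_{g,k}(a)\le A_{k+1}^{((3g+1)4^f)}(f)\le A_{k+2}\big(2^{2^f}\big)\le A_{k+2}^{(3)}(f).
\]
Induction also gives $f\le A_{k+2}^{(3g-2)}(a)$, which proves (ii).

\emph{Thinness.} We show by induction on $g$ that a grid with $g+1$ bands has at most $4g-3$
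windows. When $g=1$, each spine is a single request, placed last and highest. By induction on $k$
the stack is increasing, so a grid with two bands has at most one window.

Let $g\ge2$. The \emph{blocks} are the whole stack, its copies of $X_{g,k}$, their copies of
$X_{g,k-1}$, and so on. Each block is a single request or consists of sub-blocks and a spine; the
whole stack has an empty spine. A block occupies consecutive rounds, and no request outside it has
height between its minimum and its maximum.

Consider a grid with bands $I_0<I_1<\dots<I_g$. Choose a block $Y$ that contains a whole window,
while none of its sub-blocks does. Since $Y$ meets both $I_0$ and $I_2$, it contains every request
in $I_1$. So every window meets $Y$, and all but at most two windows lie inside $Y$.

If no sub-block of $Y$ has a request above $I_0$, call every window inside $Y$ \emph{early}.
Otherwise let $Q$ be the first sub-block with such a request, and call a window inside $Y$ early if
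it ends before $Q$ begins. The later sub-blocks and the spine lie above $Q$, so $Y$ has no request
in $I_0$ after $Q$. Every window inside $Y$ that is not early therefore meets $Q$. There are at
most two of these, because no window lies inside $Q$.

In an early window, all requests in $I_1,\dots,I_g$ belong to the spine of $Y$. So the early
windows, if any, form a grid with $g$ bands in a sequence $X_{g-1,k'}(a')$. By induction there are
at most $4(g-1)-3$ of them. The total is at most $4(g-1)-3+2+2=4g-3$.
\end{proof}

\begin{theorem}[Memory lower bound]
\label{thm:lower}
Fix $g\ge1$ and $c>1$. For every sufficiently large $\rb$ there is a $(g,4g-2)$-thin schedule with
$\rho\le\rb$ on which every engine of overhead at most $c$ needs at least
\[
\binom{\alpha(\rb)+g-6}{g}
\]
slots. For $g=1$ the schedule is deepest-first.
\end{theorem}

\begin{proof}
Put $R=\lceil2c\rceil$ and $k=\alpha(\rb)-6$. Take the schedule $X^R_{g,k}(3g+2)$, on any chain
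that has its heights as states. It is thin by Lemma~\ref{lem:nested}(iii). Its heights are distinct
powers of $2$, each at most $2^{-5}$, so $C<2$.

Suppose the engine has fewer than $\binom{k+g}{g}$ slots. Apply Lemma~\ref{lem:nested}(i) to each
of the $R$ copies, with ceiling $1$ and an inspection just before every request. Each copy costs at
least $1$, so the overhead exceeds $R/2\ge c$.

It remains to bound $\rho$. The number $D=(3g+1)R+3g+2$ does not depend on $\rb$, so
$D\le A_{k+4}(3)$ for large $\rb$. By Lemma~\ref{lem:nested}(ii) and \eqref{eq:ack},
\[
\rho\le K+1\le F_{g,k}^{(R)}(3g+2)\le A_{k+3}(D)\le A_{k+5}(3)<\rb. \qedhere
\]
\end{proof}

\begin{remark}[Where the examples live]
If the chain has no other interior states, this schedule is an exhaustive sweep. Its heights are
dyadic, so it can also be placed on a chain with equal layer weights. The proof bounds $K$ as well
as $\rho$, so the theorem also holds with $\rb$ read as a bound on the number of mutations.
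\end{remark}

\section{A Matching Engine: Recency on an Ackermann Tree}
\label{sec:upper}

\begin{theorem}[Online upper bound]
\label{thm:upper}
Fix $g\ge1$, $s\ge2$ and $\eps\in(0,1]$. Given $\rb\ge1$, put $k=\alpha(\rb)$. There is a
deterministic online engine with
\[
\binom{k+g}{g}+O_{g,s,\eps}\big(\log(k+1)\big)
\]
slots whose overhead is at most $1+2\eps$ on every $(g,s)$-thin schedule with $\rho\le\rb$, on
every chain.
\end{theorem}

\begin{proof}
Let $\gamma=1/(1+\eps)$, and call $(\gamma^{d+1},\gamma^d]$ \emph{cell $d$}. Serving a request $x$
in cell $d$ from the anchor at $\gamma^d$ costs at most $(1+\eps)x$. Choose an integer $d_0\ge3$
such that
\begin{equation}
\label{eq:d0}
\gamma^{d_0-3}\le\eps^2,\qquad s\,k^{g+1}\sum_{d\ge d_0}d^{g+1}\gamma^d\le\eps.
\end{equation}
The sum is $O_{g,\eps}(\gamma^{d_0/2})$, so we can take $d_0=O_{g,s,\eps}(\log(k+1))$.

\emph{The tree.} Define $G_0(d)=d+1$ and $G_j(d)=G_{j-1}^{(d)}(d)$. Then $G_1=A_1$, and by
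induction $G_j(d)\ge A_j(d)$ for $j,d\ge1$. A node $(j,d)$ represents the cells
$d,\dots,G_j(d)-1$, and its anchor is at $\gamma^d$. It is a leaf if $j=0$. Otherwise its cells are
partitioned among the $d$ children
\[
\big(j-1,\;G_{j-1}^{(i)}(d)\big),\qquad 0\le i<d.
\]
We use the tree rooted at $(k,d_0)$. Put $m=G_k(d_0)$. Then $m\ge A_k(d_0)\ge\rb+d_0-3$, so
Bernoulli's inequality and \eqref{eq:d0} give
\begin{equation}
\label{eq:floor}
\gamma^m\le\frac{\eps^2}{1+\eps\rb}\le\frac{\eps}{\rb}.
\end{equation}

\emph{The engine.} From round $0$ on, it permanently retains the anchors at
$\gamma,\gamma^2,\dots,\gamma^{d_0}$ and at $\gamma^m$. In particular the root is always retained.
A request in cell $d<d_0$ is served from $\gamma^d$, and a request in cell $d\ge m$ from
$\gamma^m$.

Any other request \emph{hits} the nodes on the path from the root to its leaf. The \emph{age} of a
node that has been hit is the number of its siblings that have been hit since its own latest hit.
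Its \emph{load} is the sum of the ages of itself and its ancestors. The root has age and load $0$.
These requests are served by Algorithm~\ref{alg:serve}, in which retaining a node means retaining
its anchor.

\begin{algorithm}
\caption{\textsc{Serve}$(x)$, for a request in the range of the tree}
\label{alg:serve}
\begin{algorithmic}[1]
\State $v\gets$ the last retained node on the path from the root to the leaf of $x$
\State record a hit at every node of that path, and update ages and loads
\State evict every retained node whose load is at least $g$
\State run from the anchor of $v$ to the output, retaining the remaining nodes of the path
\end{algorithmic}
\end{algorithm}

Nodes on the current path have load $0$ and are not evicted. When a node is evicted, so are its
retained descendants. Hence the retained nodes are closed under taking ancestors, and the whole
path is retained after the request.

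\emph{Memory.} Siblings that have been hit have distinct ages. A retained node at distance $i$ from
the root is therefore determined by the $i$ ages along its path. These are nonnegative integers
with sum at most $g-1$. The number of retained nodes is thus at most
\[
\sum_{i=0}^{k}\binom{i+g-1}{g-1}=\binom{k+g}{g}.
\]
The other permanent anchors take $d_0$ slots.

\emph{Misses.} A \emph{miss} at a node is a hit that finds it not retained. Let $u$ be a child of a
node $(j,d)$, and let $S(u)$ consist of the siblings of $u$ and the siblings of its ancestors. The
node $u$ has at most $k$ proper ancestors, each with at most $d$ children, so $|S(u)|\le kd$. The
nodes of $S(u)\cup\{u\}$ represent pairwise disjoint intervals of heights.

Suppose that $u$ is hit in round $t$ and that its next hit, in round $t'$, is a miss. In between,
its load reached at least $g$. All ancestors of $u$ were hit in round $t$, so every sibling counted
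in that load was hit after round $t$. The window $[t,t')$ therefore contains requests in $u$ and in
$g$ distinct members of $S(u)$. Different misses at $u$ give disjoint windows. By thinness, a given
set of $g$ members can occur for at most $s-1$ of these windows. Counting also the first hit, the
number of misses at $u$ is at most
\[
1+(s-1)\binom{kd}{g}\le s(kd)^g.
\]

\emph{Cost.} A pass of Algorithm~\ref{alg:serve} that starts at an internal node $(j,d)$ costs at
most $\gamma^d$, and it coincides with a miss at one of that node's $d$ children. For each
$d\ge d_0$ there are at most $k$ internal nodes $(j,d)$. By \eqref{eq:d0}, all such passes together
cost at most
\[
\sum_{d\ge d_0}k\cdot d\cdot s(kd)^g\,\gamma^d\le\eps.
\]
By \eqref{eq:floor}, the requests in cells $d\ge m$ cost at most $K\eps/\rb\le\eps C$ in total.
Every other request $x_t$ costs at most $(1+\eps)x_t$. Adding round $0$, the total is at most
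\[
1+\eps+\eps C+(1+\eps)\sum_t x_t=(1+2\eps)C. \qedhere
\]
\end{proof}

\begin{corollary}[Tight memory bound]
\label{cor:tight}
Fix $g\ge1$, $s\ge4g-2$ and $c>1$. The least number of slots with which every $(g,s)$-thin schedule
with $\rho\le\rb$ can be served at overhead at most $c$ is
\[
(1+o(1))\,\frac{\alpha(\rb)^g}{g!}\qquad(\rb\to\infty).
\]
For deepest-first schedules it is $(1+o(1))\,\alpha(\rb)$. Both statements hold for online engines
and for engines that know the schedule in advance.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $\eps=\min\{1,(c-1)/2\}$.
\end{proof}

\begin{remark}[The tolerated overhead does not affect the leading term]
The leading term is independent of $c$. To first order, keeping $99\%$ of the speedup takes the
same memory as keeping $1\%$ of it.
\end{remark}

\section{Deepest-First Schedules: One Level per Slot}
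\label{sec:deepest}

The preceding arguments lose a constant number of Ackermann levels. For deepest-first schedules
this loss can be removed.

\begin{theorem}[Trade-off at fixed memory]
\label{thm:deepest}
Fix $M\ge2$. Over deepest-first schedules with $\rho\le\rb$, the optimal worst-case overhead with
$M$ slots is $\Theta(\alpha_{M+1}(\rb))$ as $\rb\to\infty$. The upper bound is attained online.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Use the cells of Section~\ref{sec:upper} with $\gamma=1/2$, but give each
internal node $(j,d)$ exactly $b(d)=\lceil2^{d/2}\rceil$ children. So now $G_0(d)=d+1$ and
$G_j(d)=G_{j-1}^{(b(d))}(d)$. For $d\ge8$ we have $b(d)\ge2d$, and we claim that
\[
G_j^{(2)}(d)\ge A_{j+1}(d)\qquad(j\ge1,\ d\ge8).
\]
For $j=1$, we have $G_1(d)\ge2d$, so $G_1^{(2)}(d)\ge b(2d)=2^d$. For $j\ge2$, induction gives
$G_j(d)\ge G_{j-1}^{(2d)}(d)\ge A_j^{(d)}(1)=A_{j+1}(d)$.

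Let $n=\alpha_{M+1}(\rb)$. Starting at cell $8$, lay down $2n$ consecutive trees with roots of the
form $(M-1,d)$. They represent the cells $8,\dots,m-1$, where by the claim
$m\ge A_M^{(n)}(1)\ge\rb$. Assign any request below these cells to the last leaf. Serve requests
above $2^{-8}$ from the input. For every other request, start from the last retained node on its
root-to-leaf path, or from the input if there is none. Then retain exactly the $M$ nodes of that
path.

The schedule is monotone, so the hits on a node are consecutive, and each node is missed at most
once. Passes caused by a miss at a root cost at most $2n$ in total. Passes that start at internal
nodes cost at most $M\sum_d b(d)2^{-d}=O(M)$ in total. Any other request $x$ costs at most
$2^8x+2^{1-m}\le2^8x+2/\rb$. The total is $O(C+n+M)$, and $C\ge1$.

\emph{Lower bound.} For $p\ge2$ and $a\ge2$, we define an increasing sequence $Y_p(a)$ with heights
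in $(2^{-E_p(a)},2^{-a}]$. Stacks are formed as in Definition~\ref{def:nested}, with $E_p$ in place
of $F_{g,k}$.
\begin{itemize}
\item $Y_2(a)$ consists of $2^a$ increasing heights in $(2^{-2a-1},2^{-2a}]$, followed by $2^{-a}$.
Here $E_2(a)=2a+1$.
\item For $p\ge3$, $Y_p(a)$ is the stack $Y_{p-1}^{2^a}(a+1)$ followed by $2^{-a}$. Here
$E_p(a)=E_{p-1}^{(2^a)}(a+1)$.
\end{itemize}
By Lemma~\ref{lem:add}, $Y_p(a)$ forces $p$. Also $E_p(a)\le A_{p-1}^{(3)}(a)$ for $p\ge3$. Indeed,
$E_3(a)=2^{2^a}(a+2)-1\le A_2^{(3)}(a)$, and for $p\ge4$ induction and \eqref{eq:ack} give
\[
E_p(a)\le A_{p-1}(3\cdot2^a+a+1)\le A_{p-1}\big(2^{2^a}\big)\le A_{p-1}^{(3)}(a).
\]

Take the deepest-first schedule $Y_{M+1}^R(2)$. The sequences $Y_p(a)$ in its recursive description
have distinct parameters $a\ge2$. Apart from its sub-copies, each contributes total height at most
$2\cdot2^{-a}$. Hence $C\le2$. An engine with $M$ slots pays at least $1$ for each of the $R$
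copies, so its overhead is at least $R/2$. Finally,
\[
\rho\le\frac1{\min_t x_t}\le2^{E_{M+1}^{(R)}(2)}\le A_M^{(3R+1)}(2)\le A_{M+1}(3R+3).
\]
This is less than $\rb$ for $R=\lfloor(\alpha_{M+1}(\rb)-4)/3\rfloor$.
\end{proof}

\section{Random Orders: Where Fixed Checkpoints Are Optimal}
\label{sec:random}

\begin{theorem}[Unrestricted and random orders]
\label{thm:random}
\leavevmode
\begin{enumerate}
\item[(i)] On every schedule with $\rho\le\rb$, a set of $M$ fixed anchors gives overhead at most
$2\rb^{1/(M+1)}$, and a set of $O_\eps(\log(2\rb))$ fixed anchors gives overhead at most $1+2\eps$.
\item[(ii)] Let $p>M$ and $B\ge4$ be integers, let $\delta\in(0,1)$, and put
$W=\ln\frac{4p}{\delta(p-M)}$. There is a set of sites with $\rho\le B^p$ such that, with
probability at least $1-\delta$ over a uniformly random order of the sites, every engine with $M$
slots has overhead at least
\[
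\frac{B\,(p-M)}{24\,p\,W}.
\]
\end{enumerate}
Hence, for fixed $\delta$ and worst-case sites in random order, the optimal overhead with a fixed
number $M$ of slots is $\Theta(\rb^{1/(M+1)})$, and a fixed overhead $c>1$ needs $\Theta(\log\rb)$
slots.
\end{theorem}

\begin{proof}
\emph{Fixed anchors.} Put $\beta=\rb^{1/(M+1)}$ and retain the anchors at
$\beta^{-1},\dots,\beta^{-M}$. A request $x$ costs at most $\beta x+\beta^{-M}$, and
$K\beta^{-M}\le\rb C\beta^{-M}=\beta C$. This gives the first claim of (i). For the second, retain
the anchors at $(1+\eps)^{-d}$, down to the first value that is at most $\eps/\rb$. A request $x$
then costs at most $(1+\eps)x+\eps/\rb$.

\emph{The sites.} Fix an integer $n\ge2We^W$. For $1\le i\le p$, let group $i$ consist of
$n_i=nB^i$ sites with heights in $[B^{-i},2B^{-i})$. Then $C\le3np$ and $\rho\le B^p$. Put
$\ell_i=\lceil WK/n_i\rceil$. Since $W\ge1$, we have $\ell_i\le2WK/n_i\le Ke^{-W}$.

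\emph{A property of the order.} For $0\le\tau<K$, call the pair $(\tau,i)$ \emph{good} if group $i$
is requested in one of the rounds $\tau+1,\dots,\tau+\ell_i$. If $\tau\le K-\ell_i$, the pair fails
to be good with probability at most $(1-n_i/K)^{\ell_i}\le e^{-W}$. There are fewer than $\ell_i$
other values of $\tau$. So the expected number of pairs that are not good is at most
$2pKe^{-W}=\delta(p-M)K/2$. By Markov's inequality, with probability at least $1-\delta$ there are
at most $(p-M)K/2$ of them. Fix such an order and any engine.

\emph{Counting replays.} Call $(\tau,i)$ \emph{empty} if no state in $[B^{-i},B^{1-i})$ is retained
after round $\tau$. At least $(p-M)K$ pairs are empty. If $N_i$ counts the good empty pairs with
second coordinate $i$, then $\sum_iN_i\ge(p-M)K/2$.

Assign each good empty pair $(\tau,i)$ to the first request of group $i$ after round $\tau$. A
request receives at most $\ell_i$ pairs, so at least $N_i/\ell_i$ requests of group $i$ receive
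one. For each such request, Lemma~\ref{lem:replay} gives a range of rounds whose evaluations cover
$J_i=[2B^{-i},B^{1-i}]$. This range ends at the request and contains no other request of group $i$,
so for fixed $i$ the ranges are disjoint.

The intervals $J_i$ are disjoint, and $J_i$ has length at least $B^{1-i}/2$. The total cost is the
integral over heights of the number of evaluations covering that height. It is therefore at least
\[
\sum_{i=1}^p\frac{B^{1-i}}2\cdot\frac{N_i}{\ell_i}
\;\ge\;\frac{nB}{4WK}\sum_{i=1}^pN_i\;\ge\;\frac{nB(p-M)}{8W}.
\]
Dividing by $3np$ proves (ii).

\emph{Consequences.} For fixed $M$, take $p=M+1$ and $B=\lfloor\rb^{1/p}\rfloor$. For fixed $c$,
take a constant $B>48c\ln(8/\delta)$ and $p=\lfloor\log_B\rb\rfloor$. Then every engine with
$M\le p/2$ slots has overhead greater than $c$.
\end{proof}

A \emph{hereditary class} is a set $\Cl$ of permutations closed under passing to the relative order
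of a subsequence. Let $M_\Cl(\rb,c)$ be the least number of slots that permits overhead at most
$c$, on every chain, for every schedule with $\rho\le\rb$ whose heights are ordered like a member
of $\Cl$.

\begin{corollary}[Trichotomy of mutation orders]
\label{cor:trichotomy}
Fix a hereditary class $\Cl$ and $c>1$. Exactly one of the following cases applies, with the stated
bounds as $\rb\to\infty$.
\begin{enumerate}
\item[(a)] $\Cl$ omits some increasing permutation. Then $M_\Cl(\rb,c)=O(1)$.
\item[(b)] $\Cl$ contains every increasing permutation but omits some permutation, say of length
$r$. Then $\alpha(\rb)-5\le M_\Cl(\rb,c)=O(\alpha(\rb)^{r-1})$.
\item[(c)] $\Cl$ contains every permutation. Then $M_\Cl(\rb,c)=\Theta(\log\rb)$.
\end{enumerate}
For every integer $g\ge1$, some class in case (b) has $M_\Cl(\rb,c)=\Theta(\alpha(\rb)^g)$.
\end{corollary}

\begin{proof}
Case (c) is Theorem~\ref{thm:random}. In case (b), the lower bound is Theorem~\ref{thm:lower} with
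$g=1$, and the upper bound is Theorem~\ref{thm:upper} with $(g,s)=(r-1,r)$. The $(g,4g-2)$-thin
orders form a hereditary class in case (b), so the last statement follows from
Corollary~\ref{cor:tight}.

In case (a), there is an $r\ge2$ such that no schedule has an increasing subsequence of length $r$.
Put $\eps=c-1$ and $\gamma=1/c$, and choose $D$ with $\gamma^D\le\eps/r$. Fixed anchors at
$\gamma,\dots,\gamma^D$ serve each request $x>\gamma^D$ at cost at most $cx$.

For the other requests we use patience sorting. Keep movable anchors at $y_1\le\dots\le y_{r-1}$,
all initially $\gamma^D$. Serve $x$ from $y_i$, where $i$ is least with $y_i\ge x$, and then set
$y_i=x$. This preserves the order of the anchors. By induction, whenever $y_i<\gamma^D$, it is the
last term of an increasing subsequence of length $i$. So a suitable $i$ always exists, since
$y_{r-1}<x$ would give such a subsequence of length $r$. The excess costs $y_i-x$ telescope to at
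most $(r-1)\gamma^D\le\eps$. The total cost is at most $cC$, with $D+r-1$ slots.
\end{proof}

\begin{remark}[Grafts]
A graft can be treated as a persistent mutation that makes the layer it feeds heavier. Suppose this
raises the layer's weight by a factor of at most $1+h$, for a fixed $h$, as with blocks of $h$
nodes on a chain of unit nodes. The compulsory cost is then the initial pass plus the sequential
cost of \cite[Theorem~3]{cost}, overcount included. Each layer is mutated at most once, so the
compulsory cost and the cost of extra evaluations each grow by a factor in $[1,1+h]$. Thus the
speedup, and the overhead minus $1$, change by at most a factor $1+h$. The asymptotic bounds of
Table~\ref{tab:summary} are unaffected.
\end{remark}

\section{Limitations}

The lower bounds treat layers as indivisible operations and states as indivisible values. They do
not cover engines that invert layers, compress states, or exploit algebraic structure in the
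operators. Every state occupies one slot, and bookkeeping is not charged. A layer may be a whole
residual block, but a skip connection that crosses layer boundaries must be counted as part of the
state.

The results are asymptotic and worst-case, and we report no experiments. The exhaustive sweeps with
regularly varying profiles in \cite{cost} have bounded speedup, so Theorem~\ref{thm:random}(i)
already serves them with memory independent of depth. The separations concern workloads with large
speedup. Since $\alpha(\rb)\le5$ at any practical size, the lower-order term in
Theorem~\ref{thm:upper} would matter in an implementation.

Finally, Corollary~\ref{cor:tight} is tight for the class of all $(g,s)$-thin orders, and a
subclass may need less. We do not know whether every class in case (b) of
Corollary~\ref{cor:trichotomy} needs $\Theta(\alpha(\rb)^j)$ slots for some integer $j$.

\section{Conclusion}

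The cone cost of a mutation schedule can be approached with far less than a full cache, and the
order of the mutations determines how much less. Shallowest-first schedules need a bounded number
of states. Deepest-first schedules need $(1+o(1))\,\alpha(\rb)$, and thin schedules need
$(1+o(1))\,\alpha(\rb)^g/g!$. Random orders need $\Theta(\log\rb)$, although their expected
overcount is only half that of the deepest-first order. In each case an online engine attains the
bound, and advance knowledge of the schedule does not improve it asymptotically.

\end{document}
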